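\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\prf}{\noindent{\bf Proof:} }
\newcommand{\eprf}{\ \vrule height7pt width4pt depth1pt\vspace{0.1in}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cB}{{\cal B}}
\newcommand{\cN}{{\cal N}}
\newcommand{\cO}{{\cal O}}
\newcommand{\bP}{{\bf P}}
\newcommand{\ba}{{\bf a}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\prv}{{\ominus}}
\newcommand{\until}{\,{\sf U}\,}
\newcommand{\since}{\,{\sf S}\,}
\newcommand{\last}{{\rm last}}
\newcommand{\act}{{\it ACT}}
\newcommand{\Main}{{\sf Main}}
\newcommand{\Back}{{\sf Back}}
\newcommand{\vp}{\varphi}
\newcommand{\pp}[1]{{\sf #1}}

\begin{document}

\title{Synthesis from Knowledge-Based Specifications with Past Time and Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A knowledge-based specification constrains what the agents in a reactive system know, as well as what they do. Van der Meyden and Vardi showed that, for one agent with synchronous perfect recall in a finite environment, synthesis from CTL$^*$ with knowledge is 2EXPTIME-complete. We extend their language by a previous-time operator on state formulae, and by least and greatest fixed points that may recurse through knowledge, past and future together. We prove that the problem remains 2EXPTIME-complete and that finite-state protocols still suffice, under both synchronous and asynchronous perfect recall. For several agents, linearly ordered from best to least informed, we prove decidability provided that the knowledge of any agent that comes after an acting agent occurs only positively and outside least fixed-point recursions. Neither proviso can be dropped. If past operators may also be applied to path formulae, the single-agent problem becomes 3EXPTIME-complete.
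\end{abstract}

\section{Introduction}

The aim of synthesis is to obtain a reactive program mechanically from a description of its intended behavior. For temporal specifications the standard method is to regard a program as a labelled tree, and to build an automaton that accepts the trees of correct programs \cite{PR89}. The method applies also to programs that see only part of their environment \cite{KV97}. Requirements on such programs are often most easily stated by saying what the program should know, and logics of knowledge and time were developed for this purpose \cite{HM90,FHMV}.

Van der Meyden and Vardi \cite{MV} brought these two lines of work together. They considered one agent with synchronous perfect recall in a finite environment, and specifications in CTL$^*$ extended by a knowledge operator. They proved that realizability is 2EXPTIME-complete, and that a realizable specification has a finite-state realization. They also conjectured decidability for asynchronous perfect recall.

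Later work has varied the agents and their observations. Van der Meyden and Wilke \cite{MW05} showed that synthesis is undecidable for two agents, one of which sees everything and the other nothing. They obtained decidability for broadcast environments, and for hierarchical environments when knowledge occurs only positively. Puchala \cite{Puc10} studied asynchronous observation in games with linear-time objectives, including epistemic ones. Maubert and Murano \cite{MM18} solved the hierarchical case for a different semantics, in which agents do not know the protocols being run.

The specification languages in these results have neither past operators nor fixed points. Both are natural in reasoning about knowledge. Much of what an agent needs to know concerns the past, such as whether a fault has occurred. Eventual common knowledge \cite{HM90} is a fixed point through knowledge and time, and continual common knowledge \cite{HMW} is one that looks both backward and forward in time. The two features have been studied separately for model checking. Bozianu, Dima and Enea \cite{BDE13} proved decidability for a future-time epistemic $\mu$-calculus in which a recursion may involve only agents with comparable observations. Bollig et al.\ \cite{BFNZ} showed that past operators raise the complexity of single-agent linear-time model checking from PSPACE to EXPSPACE.

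In this paper we solve the synthesis problem with both features present. We add to the language of \cite{MV} a previous-time operator on state formulae, and least and greatest fixed points. Our main result for one agent is that realizability in finite environments remains 2EXPTIME-complete and that finite-state protocols suffice. There is no restriction on how the fixed points alternate or on which operators they recurse through. The result holds for synchronous and for asynchronous perfect recall, so it includes the conjecture of \cite{MV} for their full branching-time language.

This is the case $n=1$ of a theorem about hierarchical environments with $n$ agents, where the bound is $(n+1)$-fold exponential. The knowledge of the best informed agent that has a choice of actions, and of all agents above it, may be used freely. The knowledge of the remaining agents must occur positively and outside least fixed-point recursions. The first restriction is needed by \cite{MW05}, and we prove that the second is needed too.

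The construction of \cite{MV} labels each local state of the agent by a set of pairs, each consisting of an environment state and a truth assignment to subformulae. Two obstacles prevent us from doing the same. With past operators, histories that have the same last state and the same local state can satisfy different formulae. With fixed points, the labels cannot be justified by induction on subformulae: an evaluation may pass to an indistinguishable history, walk back along it, pass to another, and so on forever.

Our main tool is a game in which an indistinguishable history is never chosen as a whole. The player who would choose it discloses it backward, one state at a time, and at each step makes a finite claim about how the evaluation could get further into the past. The opponent may test this claim or ask for one more state. Claims of this kind were introduced by Walukiewicz \cite{Wal01} for pushdown games, and Cachat \cite{Cac02} and Serre \cite{Ser03} used them to read a given stack from the top. What we add is that the reduction remains sound when either player may, infinitely often, replace the entire stack by an indistinguishable one. The resulting game can be played by a two-way automaton \cite{Var98} on the tree of local states, even though the protocol is unknown. Maubert and Pinchinat \cite{MP13} (see also \cite{DMP14}) gave a translation of epistemic jumps into two-way automata for recognizable relations. These describe agents of bounded memory and do not include perfect recall.

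We proceed as follows. Section~\ref{sec:defs} gives the model and the language. Section~\ref{sec:charn} characterizes realizability by games and proves the reduction just described. Section~\ref{sec:alg} derives the algorithm. Section~\ref{sec:discn} considers further temporal operators, the limits of the multi-agent result, and knowledge-based programs. Section~\ref{sec:concl} lists some open problems.

\section{Definitions}\label{sec:defs}

We use the model of \cite{MV}, with an additional asynchronous reading of local states and a larger language.

Fix finite nonempty sets of actions $\act_e,\act_1,\ldots,\act_n$ for the environment and the agents. An \emph{environment} is a tuple $E=\langle S_e,I_e,P_e,\tau,O_1,\ldots,O_n,\pi_e\rangle$. Here $S_e$ is a finite set of states and $I_e$ a nonempty set of initial states. In state $s$ the environment may perform any action in the nonempty set $P_e(s)\subseteq\act_e$, and a joint action $\ba\in\act_e\times\act_1\times\cdots\times\act_n$ leads to the state $\tau(\ba)(s)$. The function $O_i$ maps $S_e$ onto the set $\cO_i$ of \emph{observations} of agent $i$, and $\pi_e(s)$ assigns truth values to the atomic propositions. We write $\|E\|$ for the size of $E$ when these components are given by tables.

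For a word $v$ and a letter $o$, define $v\circ o$ as follows. In the \emph{synchronous} semantics it is $vo$. In the \emph{asynchronous} semantics it is $v$ if $v$ ends in $o$, and $vo$ otherwise. The \emph{local state} of agent $i$ after a sequence of states is given by
\[ [\epsilon]_i=\epsilon,\qquad [hs]_i=[h]_i\circ O_i(s). \]
These are the two forms of perfect recall in \cite{FHMV}. We fix one of them, the same for all agents; every result below holds for either. Lower bounds need only be proved in the synchronous case, which reduces to the asynchronous case by letting all agents observe the parity of the time.

A \emph{protocol} for agent $i$ is a function $P_i$ from $\cO_i^*$ to the nonempty subsets of $\act_i$. A function on words is \emph{finite-state} if it is computed by a deterministic finite automaton with output. Let $\bP=\langle P_1,\ldots,P_n\rangle$ be a joint protocol. Its set $H(\bP,E)$ of \emph{histories} is the least set of words that contains $\epsilon$ and the initial states, and that contains, with each word $h$ ending in a state $s$, the words
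\[ h\cdot\tau(\ba)(s)\quad\mbox{for }\ba\in P_e(s)\times P_1([h]_1)\times\cdots\times P_n([h]_n). \]
A \emph{run} is an infinite sequence of states whose finite prefixes are histories. We write $h\sim_i h'$ if $[h]_i=[h']_i$. For a nonempty word $h$, we write $\last(h)$ for its last letter and $h^-$ for the result of deleting that letter. We put $\last(\epsilon)=\star$, a new symbol.

\emph{State formulae} $\vp$ and \emph{path formulae} $\alpha$ are given by
\begin{align*}
\vp &::= p \mid X \mid \neg\vp \mid \vp\wedge\vp \mid K_i\vp \mid \exists\alpha \mid \prv\vp \mid \mu X.\vp,\\
\alpha &::= \vp \mid \neg\alpha \mid \alpha\wedge\alpha \mid \nxt\alpha \mid \alpha\until\alpha.
\end{align*}
In $\mu X.\vp$, each free occurrence of the variable $X$ in $\vp$ must lie under an even number of negations. State formulae are evaluated at nonempty histories, given an assignment of sets of such histories to the variables:
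\begin{enumerate}
\item $p$ holds at $h$ if $\pi_e(\last(h))$ makes it true;
\item $K_i\vp$ holds at $h$ if $\vp$ holds at all histories $h'\sim_i h$;
\item $\exists\alpha$ holds at $h$ if some run extending $h$ satisfies $\alpha$ at the last position of $h$;
\item $\prv\vp$ holds at $h$ if $h^-\neq\epsilon$ and $\vp$ holds at $h^-$;
\item $\mu X.\vp$ denotes the least fixed point of the monotone map that takes the value of $X$ to the set where $\vp$ holds.
\end{enumerate}
Path formulae have their usual meaning, a state formula being true at a position of a run if it holds at the prefix ending there. We use the usual abbreviations $\Diamond$ and $\Box$, and for state formulae we write $\vp\since\chi$ for $\mu Y.(\chi\vee(\vp\wedge\prv Y))$.

A \emph{specification} is a closed state formula $\psi$. The joint protocol $\bP$ \emph{realizes} $\psi$ in $E$ if $\psi$ holds at all histories of length one in $H(\bP,E)$. If there is such a $\bP$, then $\psi$ is \emph{realizable} in $E$.

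Negations can be pushed to the atomic propositions, with linear growth, by using the duals of the operators. We write $\hat K_i$, $\forall$ and $\nu$ for the duals of $K_i$, $\exists$ and $\mu$. We call the result, with each variable bound only once, the \emph{normal form}. A specification of \cite{MV} becomes one of ours by inserting $\forall$ at the front and after each $K_i$.

\begin{example}
An agent issues reports about a device that may be reset without the agent noticing. Call a moment \emph{justified} if the device confirms its status then, or if a report is issued while the agent knows that a justified moment has occurred since the last reset or is bound to occur before the next. This is expressed by
\[ \vp_J=\mu X.\Bigl(\pp{confirm}\vee\bigl(\pp{report}\wedge K_1(\prv(\neg\pp{reset}\since X)\vee\forall\nxt(\neg\pp{reset}\until X))\bigr)\Bigr). \]
The specification $\forall\Box(\pp{report}\rightarrow\vp_J)$ asks that all reports be justified. Taking the least fixed point excludes two reports that merely justify each other. The past operator here cannot simply be replaced by a monitor in the environment, since its argument depends on knowledge and on the future, and hence on the protocol. $\Box$
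\end{example}

The environment is \emph{hierarchical} if $O_i(s)=O_i(t)$ implies $O_{i+1}(s)=O_{i+1}(t)$ for all $i<n$. Agent $i$ is \emph{active} if $|\act_i|>1$. Throughout, $k$ denotes the least index of an active agent, or $n$ if there is none.

\begin{definition}
A specification is \emph{admissible} for a hierarchical environment if its normal form satisfies the following conditions for all $j>k$.
\begin{description}
\item[({\sf Pos})] The operator $\hat K_j$ does not occur.
\item[({\sf Rec})] Within the smallest closed state subformula that contains a given occurrence of $K_j$, that occurrence is not in the scope of a $\mu$.
\end{description}
\end{definition}

When $n=1$, every environment is hierarchical and every specification is admissible. The formula $\nu X.\bigwedge_i\forall\Diamond K_i(p\wedge X)$, a form of eventual common knowledge, is admissible for every hierarchical environment.

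\section{A Characterization of Realizability}\label{sec:charn}

In this section we first express the correctness of a protocol by a game played on histories. We then show that such a game is equivalent to one played on local states.

A \emph{structure} consists of a nonempty prefix-closed set $T\subseteq\Gamma^*$ of \emph{nodes}, a labelling $\ell:T\rightarrow\Sigma$, and finitely many equivalence relations $\sim_j$ on $T$. The alphabets $\Gamma$ and $\Sigma$ are finite. We use a two-way version of the jumping automata of \cite{MP13}. An \emph{automaton} $\cA$ has a finite set $Q$ of states, each owned by one of the players Eve and Adam, an initial state $q_0$, and a transition function $\delta$. For $q\in Q$, $s\in\Gamma\cup\{\star\}$ and $a\in\Sigma$, the value $\delta(q,s,a)$ is a set of triples $(\iota,c,q')$. Here $c\in\{0,\ldots,d-1\}$ is a \emph{priority}, $q'\in Q$, and $\iota$ is one of the instructions $\pp{stay}$, $\pp{up}$, $\pp{down}_t$ (for $t\in\Gamma$) and $\pp{jump}_j$. A \emph{return state} is a state $q'$ that occurs in some triple $(\pp{up},c,q')$.

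The \emph{acceptance game} has positions $(h,q)\in T\times Q$ and starts at $(\epsilon,q_0)$. The owner of $q$ chooses $(\iota,c,q')\in\delta(q,\last(h),\ell(h))$ and makes a move of priority $c$ to a position $(h',q')$. For the four instructions, $h'$ is respectively $h$, $h^-$, $ht$, or any node $h'\sim_j h$ that the owner chooses. The triple must be \emph{enabled}: $\pp{up}$ requires $h\neq\epsilon$, and $\pp{down}_t$ requires $ht\in T$. A player who cannot move loses. Eve wins an infinite play if the greatest priority that occurs infinitely often is even. The automaton \emph{accepts} the structure if she has a winning strategy. Otherwise Adam has one, since parity games are determined \cite{EJ91,Zie98}.

We regard $H(\bP,E)$ as a structure, with the relations $\sim_i$ and with the label $(P_k([h]_k),\ldots,P_n([h]_n))$ at $h$. The next lemma adapts the usual game for the $\mu$-calculus \cite{EJ91}. What matters later is that the path quantifiers, which account for most of the states, contribute no return states.

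\begin{lemma}\label{lem:aut}
Given $\psi$ and $E$, one can construct an automaton with $2^{O(|\psi|)}$ states, $O(|\psi|)$ return states and $O(|\psi|)$ priorities that, for all $\bP$, accepts $H(\bP,E)$ iff $\bP$ realizes $\psi$ in $E$.
\end{lemma}

\prf
Let $\psi$ be in normal form. Each occurrence $\vp$ of a state subformula has a state $q_\vp$ and some auxiliary states. From the root, Adam moves down to a child in state $q_\psi$. Moves have priority $0$ unless we say otherwise.

At a literal the play ends, with Eve winning iff the literal is true. At a disjunction Eve chooses a disjunct, and at a conjunction Adam chooses a conjunct. At $K_i\vp$ Adam performs $\pp{jump}_i$ into $q_\vp$, and at $\hat K_i\vp$ Eve does. At $\prv\vp$ the play moves up into a new state. There Adam wins if the node is the root, and otherwise the play passes to $q_\vp$. The dual of $\prv$ is the same, except that Eve wins at the root. These new states are the only return states.

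For $\exists\alpha$, let $\vp_1,\ldots,\vp_l$ be the maximal state subformulae of $\alpha$. Treating them as propositions, take a B\"uchi automaton $\cB$ with $2^{O(|\alpha|)}$ states, over the subsets of $\{1,\ldots,l\}$, that accepts the models of $\alpha$ \cite{VW94}. Eve chooses an initial state of $\cB$. In state $b$ she chooses a transition $(b,L,b')$. Adam either challenges some $i\in L$, passing to $q_{\vp_i}$, or lets Eve move down to a child in state $b'$. That move has priority $2$ if $b'$ is accepting and $1$ otherwise. For $\forall\alpha$ we apply the same construction to $\neg\alpha$, viewed as a positive formula in the $\neg\vp_i$. We exchange the players and use priorities $1,0$ in place of $2,1$. A challenge, now by Eve, again leads to $q_{\vp_i}$.

At $\mu X.\vp$ or $\nu X.\vp$ the play passes to $q_\vp$. At an occurrence of $X$ it makes a \emph{variable move} back to the binder. The priority of this move is odd for $\mu$ and even for $\nu$. It exceeds the priorities of all moves that are not variable moves, and those of all variables bound inside $\vp$.

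Given an assignment to the free variables of $\vp$, stop the play when it reaches one of them, and let Eve win iff the current history belongs to its value. We claim that Eve wins from $(h,q_\vp)$ if $\vp$ holds at $h$, and that Adam wins otherwise. The proof is by induction, and up to duality only two cases need comment.

If $\exists\alpha$ holds, Eve follows a witnessing run and an accepting run of $\cB$ on the true letters. If it fails, Adam challenges as soon as $L$ names a false formula. Should this never happen, Eve's letters are subsets of the true ones. Since $\alpha$ is positive in the $\vp_i$, her run of $\cB$ is then not accepting.

Let $W$ be the value of $\mu X.\vp$. Outside $W$, Adam plays his strategy for $\vp$ with $X$ assigned $W$. He starts afresh whenever $X$ is reached, which can happen only outside $W$. If this happens infinitely often, the greatest recurring priority is odd. Inside $W$, Eve plays her strategy for the least ordinal approximant of $W$ that makes $\vp$ true at the current history. Each time $X$ is reached the ordinal decreases, so she eventually follows a single winning strategy.
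\eprf

We next remove the jumps of the agents $j>k$, by having these agents announce what they know. For positive formulae without fixed points this is the idea of \cite{MW05}. For $i\geq k$, let a letter of $\Sigma_i$ consist of a nonempty subset of $\act_i$ and, if $i>k$, one bit for each occurrence of $K_i$ in the normal form of $\psi$. An \emph{annotation} of $\bP$ is a family of functions $\lambda_i:\cO_i^*\rightarrow\Sigma_i$, for $k\leq i\leq n$, whose first components are the $P_i$. It gives a structure $V_0$ on the nodes $H(\bP,E)$, with relations $\sim_1,\ldots,\sim_k$ and with label $(\lambda_k([h]_k),\ldots,\lambda_n([h]_n))$ at $h$.

\begin{lemma}\label{lem:ann}
If $\psi$ is admissible for $E$, one can construct an automaton $\cA_0$, within the bounds of Lemma~\ref{lem:aut}, such that $\bP$ realizes $\psi$ iff $\cA_0$ accepts $V_0$ for some annotation of $\bP$.
\end{lemma}

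\prf
Let $\kappa=K_j\vp$ range over the occurrences with $j>k$. By {\sf Pos}, the automaton of Lemma~\ref{lem:aut} uses $\pp{jump}_j$ with $j>k$ only in the states $q_\kappa$. We make two changes. First, a play that reaches $q_\kappa$ ends, and Eve wins iff the bit for $\kappa$ is set. Second, Adam has a new option at the start. He may walk down, with priority $0$, to any nonempty history at which the bit for some $\kappa=K_j\vp$ is set, and enter $q_\vp$ there.

Suppose that Eve wins the original game. Set the bit for $\kappa$ at $v$ iff she wins that game from $(h,q_\vp)$ for all histories $h$ with $[h]_j=v$. The bit is then set at $[h]_j$ exactly when she wins from $(h,q_\kappa)$. A winning strategy visits only winning positions, so her original strategies win the modified game.

Conversely, suppose that she wins the modified game. In the original game she follows her strategy until a position $(h,q_\kappa)$ is reached. The bit for $\kappa$ is set at $h$, hence also at the history $h'\sim_j h$ to which Adam jumps. She starts afresh with a strategy that wins the modified game from $(h',q_\vp)$. This wins all plays with finitely many fresh starts.

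In any other play some $q_\kappa$ recurs. Let $\chi$ be the smallest closed state subformula containing $\kappa$. An infinite play can leave the states of a subformula only by a variable move to a binder outside it. So the play eventually stays in $\chi$, and it makes infinitely many variable moves. Let $X$ have greatest priority among the variables that recur. Its binder lies in $\chi$. The play eventually stays in the subformula headed by this binder, because the enclosing binders have greater priorities. Hence $\kappa$ is in the scope of this binder. By {\sf Rec} the binder is a $\nu$, and Eve wins.
\eprf

We now come to the passage from histories to local states. We shall make it several times, so we describe it abstractly. A \emph{frame} $F$ consists of a finite set $S$, a relation ${\rightarrow_a}\subseteq(S\cup\{\star\})\times S$ for each $a\in\Sigma$, and a map $O$ from $S$ onto a set $\cO$. Put $O(\star)=\star$. For $h\in S^*$, define $[h]\in\cO^*$ from $O$ as in Section~\ref{sec:defs}.

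Let $V$ be a structure on the full tree $\cO^*$, with labelling $\lambda$ and relations $\approx_j$. The nodes of the structure $F(V)$ form the least set that contains $\epsilon$, and contains $ht$ whenever it contains $h$ and $\last(h)\rightarrow_{\lambda([h])}t$. The label of $h$ is $\lambda([h])$. We put $h\sim_j h'$ iff $[h]\approx_j[h']$. Here $j$ ranges over the indices of $V$ and one \emph{extra index}, for which $\approx_j$ is taken to be equality.

A pair $(v,s)\in\cO^*\times(S\cup\{\star\})$ is \emph{proper} if $\last(v)=O(s)$. The \emph{summary} of a node $h$ is the proper pair $([h],\last(h))$. A proper pair $(v',s')$ is a \emph{predecessor} of $(v,s)$ if $s'\rightarrow_{\lambda(v')}s$ and $v'\circ O(s)=v$. Thus the summary of $h^-$ is a predecessor of the summary of $h$. Conversely, if the summary of a node $g$ is a predecessor of $(v,s)$, then $gs$ is a node with summary $(v,s)$.

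Let $\cA$ be an automaton for $F(V)$. An \emph{exit} is a pair $(r,e)$ of a return state and a priority. It describes a way for a play to reach an ancestor of the current node: in state $r$, with $e$ the greatest priority seen on the way. For a set $C$ of exits, put
\[ C/c=\{(r,e) : (r,\max(c,e))\in C\}. \]
Let $C^{\rm Eve}=C$, and let $C^{\rm Adam}$ be the complement $\overline C$ of $C$ among all exits. Complementation commutes with $/c$.

The \emph{local game} of $\cA$ and $F$ on $V$ has two kinds of positions. In $\Main(u,q,C)$, the proper pair $u$ stands for a node, and $C$ lists the exits to its parent that count as wins for Eve. In $\Back_p(u,D)$, player $p$ is disclosing a node backward. The game starts at $\Main((\epsilon,\star),q_0,\emptyset)$.

A \emph{round} begins at a position $\Main(u,q,C)$, where $u=(v,s)$. The owner of $q$ chooses $(\iota,c,q')\in\delta(q,s,\lambda(v))$, and the priority $c$ is emitted. The instruction $\pp{up}$ requires $s\neq\star$, and $\pp{down}_t$ requires $s\rightarrow_{\lambda(v)}t$. The round continues as follows.
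\begin{description}
\item[({\sf Stay})] The play goes to $\Main(u,q',C/c)$.
\item[({\sf Up})] The play ends, and Eve wins iff $(q',c)\in C$.
\item[({\sf Down})] Eve names a set $B$ of exits. Adam may \emph{enter}, going to the position $\Main((v\circ O(t),t),q',B)$. Or he may \emph{skip}: he chooses $(r,e)\in B$, emits $e$, and goes to $\Main(u,r,C/\max(c,e))$.
\item[({\sf Jump})] For $\pp{jump}_j$, the owner $p$ chooses a proper pair $(v',s')$ with $v'\approx_j v$. The play goes to $\Back_p((v',s'),\{(q',0)\})$.
\item[({\sf Back})] At any position $\Back_p(u',D)$, player $p$ names a set $B$ of exits. The opponent may \emph{enter}, by choosing $(r,e)\in D$, emitting $e$, and going to $\Main(u',r,B^p/e)$. If $u'\neq(\epsilon,\star)$, the opponent may instead \emph{ask}. Then $p$ chooses a predecessor $u''$ of $u'$, and the play goes to $\Back_p(u'',B)$.
\end{description}
A player who cannot move loses. A play that stays among the positions $\Back_p$ forever is lost by $p$. A play with infinitely many rounds is decided by the parity condition on the emitted priorities.

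Together with the two lemmas, the following theorem gives the characterization on which our algorithm rests.

\begin{theorem}\label{thm:local}
For every frame $F$ and structure $V$ as above, $\cA$ accepts $F(V)$ iff Eve wins the local game of $\cA$ and $F$ on $V$.
\end{theorem}

\prf
Let $w$ be the player who wins the acceptance game, and let $\sigma$ be a winning strategy. It suffices to show that $w$ wins the local game. By a \emph{$\sigma$-play} we mean a finite play of the acceptance game that starts at the initial position and is consistent with $\sigma$.

Let $\pi$ be a $\sigma$-play ending at $(h,q)$, and let $g$ be a prefix of $h$. Define $X(\pi,g)$ to be the set of pairs $(r,e)$ for which $\pi$ has a continuation $\rho$ such that
\begin{enumerate}
\item $\pi\rho$ is a $\sigma$-play, and $\rho$ contains no jump;
\item $\pi\rho$ ends at $(g,r)$, and this is its first visit to $g$ at or after the end of $\pi$;
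\item $e$ is the greatest priority in $\rho$, or $0$ if $\rho$ is empty.
\end{enumerate}
We call $\rho$ a \emph{witness} for $(r,e)$. We have $X(\pi,h)=\{(q,0)\}$. A proper prefix $g$ of $h$ can first be reached only by moving up, so in that case $X(\pi,g)$ is a set of exits. Put $X(\pi)=X(\pi,h^-)$, with the convention that $X(\pi,\epsilon^-)=\emptyset$.

Suppose that $\pi\rho$ is a $\sigma$-play in which $\rho$ has no jump, has greatest priority $e$, ends at a prefix $g$ of $h$, and does not visit the parent of $g$. By concatenating continuations we get
\begin{equation}\label{eq:concat}
X(\pi\rho)\subseteq X(\pi,g^-)/e .
\end{equation}
In particular, this holds when $\rho$ is a witness for $(r,e)\in X(\pi,g)$.

Say that $\pi$ \emph{matches} $\Main(u,q,C)$ if it ends in state $q$ at a node with summary $u$, and $X(\pi)\subseteq C^w$. The empty play matches the initial position. We show that, from a position matched by $\pi$, player $w$ can play the round so as either to win during it or to reach a position matched by a proper extension of $\pi$. Moreover, the greatest priority in the added segment will be the greatest priority emitted in the round. This proves the theorem. For if there are infinitely many rounds, the matching plays converge to an infinite play consistent with $\sigma$, which has the same greatest recurring priority as the local play.

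Let $\pi$ end at $(h,q)$ and match $\Main(u,q,C)$. The same triples are enabled in both games. If $w$ owns $q$, then $w$ chooses the triple that $\sigma$ prescribes. Let $(\iota,c,q')$ be the chosen triple. Unless it is a jump by the opponent of $w$, it determines, together with $\sigma$, a $\sigma$-play $\pi'$ that extends $\pi$ by one move.

For {\sf Stay}, the play $\pi'$ matches the new position by (\ref{eq:concat}). For {\sf Up}, we have $(q',c)\in X(\pi)\subseteq C^w$, so $w$ wins.

For {\sf Down}, if $w$ is Eve she names $B=X(\pi')$. If $w$ is Adam, he skips with an element of $B\cap X(\pi')$ when there is one, and enters otherwise. In either case, entering occurs only if $X(\pi')\subseteq B^w$, and then $\pi'$ matches the new position. Skipping occurs only with some $(r,e)\in X(\pi')$. Append a witness for it to $\pi'$. The resulting continuation of $\pi$ ends at $(h,r)$, avoids the parent of $h$, and has greatest priority $\max(c,e)$. By (\ref{eq:concat}), the extended play matches the new position.

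Next consider a jump by $w$, and let $h'$ be the node that $\sigma$ selects. Player $w$ discloses $h'$ truthfully, beginning with its summary. Each position reached has the form $\Back_w(u',X(\pi',g))$, where $g$ is a prefix of $h'$ with summary $u'$. There $w$ names $B=X(\pi',g^-)$ and, if asked, chooses the summary of $g^-$. The opponent can ask at most $|h'|$ times. So the opponent either gets stuck or enters with some $(r,e)\in X(\pi',g)$. Let $\rho$ be a witness for this pair. By (\ref{eq:concat}),
\[ X(\pi'\rho)\subseteq B/e=(B^w/e)^w, \]
so $\pi'\rho$ matches the new position.

It remains to consider a jump by the opponent $p$, who chooses a pair $(v',s')$. Player $w$ must now respond without knowing which node $p$ intends. For every node $h'$ with $[h']=v'$, the jump to $h'$ is a legal move of $p$, and it extends $\pi$ to a $\sigma$-play $\pi_{h'}$. Player $w$ keeps a word $x$, the part disclosed so far, and maintains the following invariant at $\Back_p(u',D)$:
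\begin{quote}
$(\dagger)$ For every node $g$ with summary $u'$, the word $gx$ is a node, $[gx]=v'$, and $X(\pi_{gx},g)\cap D\neq\emptyset$.
\end{quote}
It holds initially with $x=\epsilon$. Suppose that $p$ names $B$. Call a node $g$ with summary $u'$ \emph{good} if $X(\pi_{gx},g^-)\cap B=\emptyset$.

If there is a good node $g$, then $w$ enters with a pair $(r,e)\in X(\pi_{gx},g)\cap D$, which exists by $(\dagger)$. Let $\rho$ be a witness for it. By (\ref{eq:concat}),
\[ X(\pi_{gx}\rho)\subseteq\overline B/e=(B^p/e)^w, \]
so $\pi_{gx}\rho$ matches the new position.

If there is no good node, then $u'\neq(\epsilon,\star)$, since otherwise $\epsilon$ would be good. Player $w$ asks. Let $p$ choose the predecessor $u''$, and let $t$ be the second component of $u'$. For every node $g'$ with summary $u''$, the word $g't$ is a node with summary $u'$. It is not good, so $X(\pi_{g'tx},g')\cap B\neq\emptyset$. Hence $(\dagger)$ holds at $\Back_p(u'',B)$ with $tx$ in place of $x$. If $p$ has no predecessor to choose, or if the asking goes on forever, then $w$ wins.
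\eprf

\section{An Algorithm for Realizability}\label{sec:alg}

Section~\ref{sec:trees} states the two facts about tree automata that we need. Section~\ref{sec:real} combines them with Theorem~\ref{thm:local}.

\subsection{Automata on Infinite Trees}\label{sec:trees}

We refer to \cite{Tho97} for nondeterministic parity tree automata. On a full tree $\Gamma^*$, an automaton without jumps is a two-way alternating parity automaton in the sense of Vardi \cite{Var98}, up to two inessential differences. Our priorities are on moves, but they can be stored in the target states. Our automata see the last letter of a node, but this can be added to the label, and later checked and erased by the nondeterministic automaton.

\begin{proposition}\label{prop:twoway} {\rm \cite{Var98}}
Given an automaton without jumps on $\Sigma$-labellings of $\Gamma^*$, with $N$ states and $d$ priorities, one can construct an equivalent nondeterministic parity tree automaton with at most $2^z$ states and $z$ priorities, in time polynomial in $|\Sigma|\cdot 2^z$, where $z=(Nd|\Gamma|)^{O(1)}$.
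\end{proposition}

\begin{proposition}\label{prop:empty} {\rm \cite{EJ88,PR89}}
Emptiness of a nondeterministic parity tree automaton with a description of size $M$ and with $z$ priorities is decidable in time $M^{O(z)}$. If the automaton is nonempty, a finite-state labelling that it accepts can be found within the same time.
\end{proposition}

\subsection{Realizability}\label{sec:real}

We first observe that the local game is itself an acceptance game.

\begin{lemma}\label{lem:elim}
Let $F$ be a frame on $S$, and let $\cA$ have $N$ states, $b$ return states and $d$ priorities. One can construct an automaton $\cA^F$, with $O(|S|^2Nd\,4^{bd})$ states and $d+2$ priorities, that for all $V$ accepts $V$ iff $\cA$ accepts $F(V)$. It has no jumps for the extra index.
\end{lemma}

\prf
The automaton plays the local game. Its current node is the word $v$ of the current proper pair, and its state holds the rest of the position and the choices made so far in the current step. This information consists of at most two elements of $S\cup\{\star\}$, a state of $\cA$, a priority, two sets of exits, and a constant number of flags. There are $2^{bd}$ sets of exits, which gives the bound.

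The node changes in three situations. Passing to $v\circ O(t)$ is a move $\pp{down}$ or $\pp{stay}$, according to $\last(v)$ and the semantics. In {\sf Jump}, the owner performs $\pp{jump}_j$, or stays if $j$ is the extra index, and then chooses $s'$. To choose a predecessor $(v',s')$ of $(v,s)$, the player first moves up or, in the asynchronous case, may stay. The player then chooses $s'$ at $v'$, where $\lambda(v')$ and $\last(v')$ can be read. The condition $v'\circ O(s)=v$ is automatic, except after an upward move in the asynchronous case, when it amounts to $\last(v')\neq O(s)$.

Each emitted priority is increased by $2$. A choice of predecessor by Eve has priority $1$, and all other moves have priority $0$. Thus an endless round in $\Back_p$ is lost by $p$, and all other infinite plays are decided by the emitted priorities. The lemma follows from Theorem~\ref{thm:local}.
\eprf

\begin{theorem}\label{thm:main}
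Under synchronous or asynchronous perfect recall, there is an algorithm that, given a hierarchical environment $E$ for $n$ agents and a specification $\psi$ admissible for $E$, decides whether $\psi$ is realizable in $E$. If so, it constructs a finite-state joint protocol that realizes $\psi$. For fixed $n$, it runs in time $(n+1)$-fold exponential in $\|E\|+|\psi|$.
\end{theorem}

\prf
Let $F_1$ be the frame on $S_e$ with map $O_1$ and the following relations. We have $\star\rightarrow_a t$ iff $t\in I_e$. We have $s\rightarrow_a t$ iff $t=\tau(\ba)(s)$ for some joint action $\ba$ permitted by $P_e(s)$ and by the sets of actions in the label $a$. (The agents before $k$ have only one action.)

For $1<i\leq n$, the observation of agent $i-1$ determines that of agent $i$. Let $F_i$ be the frame on $\cO_{i-1}$ that has this map onto $\cO_i$, and in which all transitions are present for all labels. Composing the maps $v\mapsto[v]$ of these frames gives maps $v\mapsto[v]_j$ from $\cO_i^*$ to $\cO_j^*$ for $j\geq i$, the map being the identity when $j=i$. For every history $h$ we have $[[h]_i]_j=[h]_j$. In the asynchronous case this holds because a repeated observation of agent $i$ is also a repeated observation of agent $j$.

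Let $\lambda_k,\ldots,\lambda_n$ be an annotation. For $1\leq i\leq n$, let $V_i$ be the structure on $\cO_i^*$ in which $v$ is labelled by the values $\lambda_j([v]_j)$ for $j\geq\max(i,k)$. Its relations are $[v]_j=[v']_j$, for $i<j\leq k$. Starting with the automaton $\cA_0$ of Lemma~\ref{lem:ann}, we construct an automaton $\cA_i$ for each $V_i$.

For $1\leq i\leq k$ we have $V_{i-1}=F_i(V_i)$, with $i$ as the extra index. Put $\cA_i=\cA_{i-1}^{F_i}$. By Lemma~\ref{lem:elim}, the automaton $\cA_k$ has no jumps, and it accepts $V_k$ iff $\cA_0$ accepts $V_0$.

For the remaining agents we use the method developed for pipelines in \cite{PR90,KV01}. Suppose that $i\geq k$ and that $\cA_i$ has no jumps. Let $\cN_i$ be the equivalent nondeterministic automaton of Proposition~\ref{prop:twoway}. If $i<n$, let $\cN_i'$ be obtained from $\cN_i$ by guessing the $\Sigma_i$-component of the label. We regard $\cN_i'$ as an automaton in our sense, in which Eve chooses a transition and Adam a direction. It has no jumps and no return states. As a labelled tree, $F_{i+1}(V_{i+1})$ is $V_i$ with the $\Sigma_i$-component erased. Hence $\cA_{i+1}=(\cN_i')^{F_{i+1}}$ has no jumps, and it accepts $V_{i+1}$ iff $\cA_i$ accepts $V_i$ for some choice of $\lambda_i$.

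By Lemma~\ref{lem:ann}, it follows that $\psi$ is realizable iff $\cN_n$ is nonempty. In that case Proposition~\ref{prop:empty} yields a finite-state $\lambda_n$ accepted by $\cN_n$. Suppose that $i\geq k$ and that we have found finite-state $\lambda_{i+1},\ldots,\lambda_n$ for which $\cA_{i+1}$ accepts $V_{i+1}$. The functions $v\mapsto\lambda_j([v]_j)$ on $\cO_i^*$, for $j>i$, are finite-state. Their product with $\cN_i$ is a nonempty tree automaton over $\Sigma_i$, from which we obtain a finite-state $\lambda_i$. On reaching $i=k$ we have an annotation of a finite-state joint protocol that realizes $\psi$.

Finally we bound the sizes. The automaton $\cA_0$ has $2^{O(|\psi|)}$ states, but only $O(|\psi|)$ return states and priorities. So $\cA_1$ has $\|E\|^2\cdot2^{O(|\psi|^2)}$ states and $O(|\psi|)$ priorities. Each later step costs at most one exponential. For $i<k$ this comes from Lemma~\ref{lem:elim}. For $i\geq k$ it comes from Proposition~\ref{prop:twoway}, and Lemma~\ref{lem:elim} is then applied with $b=0$. The alphabets are singly exponential. Thus $\cA_i$ has at most $i$-fold exponential size, and $\cN_i$ has at most $(i+1)$-fold exponential size with at most $i$-fold exponentially many priorities. All the applications of Proposition~\ref{prop:empty} therefore take $(n+1)$-fold exponential time.
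\eprf

\begin{corollary}\label{cor:single}
For one agent with synchronous or asynchronous perfect recall, realizability of arbitrary specifications in the language of Section~\ref{sec:defs} is 2EXPTIME-complete. In time
\[ 2^{\|E\|^{O(1)}\cdot 2^{O(|\psi|^2)}} \]
one can construct a nondeterministic parity tree automaton that accepts exactly the protocols realizing $\psi$ in $E$, decide whether there is such a protocol, and if so produce a finite-state one.
\end{corollary}

\prf
Here $k=n=1$, and an annotation is just a protocol. The required automaton is $\cN_1$. The time bound follows from the size of $\cA_1$ and Propositions~\ref{prop:twoway} and~\ref{prop:empty}. Hardness holds already for linear temporal logic with complete information \cite{PR89,Ros92}.
\eprf

As in \cite{MV}, the problem is in EXPTIME for each fixed specification. We have not tried to minimize the polynomial in the exponent, and we claim no faster algorithm for the language of that paper. For several agents, no elementary bound independent of $n$ is possible, even without knowledge operators \cite{PR90}.

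\section{Discussion}\label{sec:discn}

We now consider how far these results can be extended. Section~\ref{sec:ops} enlarges the supply of temporal operators, and Section~\ref{sec:limits} shows that both conditions of admissibility are needed. Section~\ref{sec:kbp} gives an application.

\subsection{Further Temporal Operators}\label{sec:ops}

Decidability does not depend on our particular temporal operators. Let $\theta(x,Y_1,\ldots,Y_l)$ be a formula of monadic second-order logic over the tree of histories. It may use the successor relation and predicates for the last state, but not the relations $\sim_i$. Let the state formula $\langle\theta\rangle(\vp_1,\ldots,\vp_l)$ hold at $h$ if $\theta(h,Z_1,\ldots,Z_l)$ is true for some sets $Z_i$ of nonempty histories satisfying $\vp_i$. This operator is monotone, so its arguments may contain fixed-point variables. If $\theta$ is itself monotone in the $Y_i$, the operator simply applies $\theta$ to the sets defined by the $\vp_i$.

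\begin{proposition}\label{prop:mso}
Apart from the time bound, Theorem~\ref{thm:main} remains true when all the operators $\langle\theta\rangle$ are added to the language.
\end{proposition}

\prf
We need only extend Lemma~\ref{lem:aut}. By Rabin's theorem (see \cite{Tho97}) we can construct a nondeterministic parity tree automaton $\cN$ for $\theta$. It runs on $S_e^*$, with labels that say whether a node is a history, whether it is $x$, and which $Y_i$ contain it. Call a state \emph{idle} if $\cN$ accepts from it the tree in which every node is an unmarked non-history. The idle states are computable.

Eve builds a labelling and a run of $\cN$ outward from the current history $h$. At each node visited she chooses a label and a transition on that label. The label must describe a history, and must mark it as $x$ just if it is the first node visited. The transition must send idle states to the children that are not histories. It must also agree with the preceding transition on the state at the lower of the two nodes. At the root, it must start from an initial state and its label must contain no $Y_i$. Adam then either challenges some $Y_i$ in the label, passing to $q_{\vp_i}$, or moves to an adjacent history other than the one just left. Downward moves carry the priorities of $\cN$.

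Each history is reached from $h$ along just one path. So a strategy for Eve amounts to a choice of the sets $Z_i$ and of a run of $\cN$ on the histories. An infinite play without a challenge moves up only finitely often, and then follows a branch. Hence, by the induction hypothesis, Eve can win iff there is an accepting run in which every member of $Z_i$ satisfies $\vp_i$. For the dual operator, exchange the players and add $1$ to the priorities of $\cN$.
\eprf

The doubly exponential bound is more delicate. Suppose that we allow $\prv$ and $\since$ to be applied to path formulae, with their usual meaning along a run. We call this the language with \emph{linear past}. The hidden mark in the following lower bound is a standard device for games of incomplete information \cite{Rei84}, and is combined with past operators in \cite{BFNZ}.

\begin{theorem}\label{thm:linear}
For one agent, realizability for the language with linear past is 3EXPTIME-complete. The lower bound holds without knowledge operators and without fixed points.
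\end{theorem}

\prf
For a path formula $\alpha$ with past operators, there is a B\"uchi automaton with $2^{O(|\alpha|)}$ states that accepts a word with one marked position iff $\alpha$ holds at that position \cite{LPZ85}. In the game for $\exists\alpha$, Eve builds an accepting run outward from the current position, as in Proposition~\ref{prop:mso}, except that she chooses the child on downward moves. There are now $2^{O(|\psi|)}$ return states. So $\cA_1$ has doubly exponential size, and the upper bound follows.

For the lower bound, recall that 3EXPTIME equals alternating doubly exponential space \cite{CKS81}. Fix such a machine and an input. For some $m$ polynomial in the length of the input, configurations are words of length $2^{2^m}$ over a fixed alphabet $\Delta$, with unchanging end markers. We may assume that in each step the universal player and then the existential player choose a bit. Each inner symbol of the next configuration is a function $f$ of these bits and of the three symbols around the same position. The input is accepted iff the existential player can force an accepting symbol to appear.

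A \emph{digit} consists of the letter $\$$, an $m$-bit index, and one value bit. A \emph{cell} is a nonempty sequence of digits followed by a letter of $\Delta$. Its \emph{address} is the number given by its value bits, least significant first. A \emph{row} is a nonempty sequence of cells followed by the letter ``!'' and the bits of the two players. The environment produces a sequence of rows, one letter per step. It chooses the universal player's bits itself. The agent chooses all other letters, and observes every letter. A letter that violates the format leads to an error state.

The environment has two further abilities. Once in a run, it may attach the proposition $\pp{mark}$ to a letter of $\Delta$, unobserved by the agent. And immediately after any letter of $\Delta$, it may start a \emph{probe}: whatever the agent does, it produces a state satisfying $\pp{probe}$, then $m$ bits of its choice, and then remains in a sink. Polynomially many states suffice.

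We use letters as propositions, and write $\Delta$ for the disjunction of its members. Define the path formulae
\begin{align*}
\pp{hit}&=\$\wedge\textstyle\bigwedge_{l=1}^m\bigl(\nxt^l 1\leftrightarrow\Diamond(\pp{probe}\wedge\nxt^l 1)\bigr),\\
\pp{in}(\beta)&=\prv(\neg\Delta\since(\$\wedge\beta)),\qquad
\pp{prev}(\beta)=\prv(\neg\Delta\since(\Delta\wedge\beta)),\\
\pp{bit}&=\pp{in}(\pp{hit}\wedge\nxt^{m+1}1),\qquad
\pp{carry}=\neg\pp{in}\bigl(\nxt^{m+1}0\wedge\nxt(\neg\Delta\until\pp{hit})\bigr).
\end{align*}
Suppose that the indices in each cell are $0,\ldots,2^m-1$ in order, and consider a run that ends in a probe. At the last letter of a cell, $\pp{bit}$ gives the address bit whose index is probed, and $\pp{carry}$ says that all less significant bits are $1$. Consequently, at the last letter of a cell, the state formulae
\begin{align*}
\pp{succ}&=\forall\bigl(\nxt\pp{probe}\rightarrow(\pp{bit}\leftrightarrow\pp{prev}(\pp{bit}\leftrightarrow\neg\pp{carry}))\bigr),\\
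\pp{same}&=\forall\bigl(\nxt\pp{probe}\rightarrow(\pp{bit}\leftrightarrow({\bf true}\since(\pp{mark}\wedge\pp{bit})))\bigr)
\end{align*}
have the following meanings. If there is a previous cell, $\pp{succ}$ says that the current address is one more than its address, modulo $2^{2^m}$. If a cell has been marked, $\pp{same}$ says that the current address equals its address.

The specification is $\forall(\Box\neg\pp{probe}\rightarrow\alpha)$, where $\alpha$ states the following.
\begin{enumerate}
\item There is no error, and the indices in each cell are $0,\ldots,2^m-1$ in order.
\item The first cell has address $0$, and every later cell satisfies $\pp{succ}$. A cell is followed by ``!'' iff all its address bits are $1$.
\item The first row holds the initial configuration, every row has its end markers, and an accepting symbol eventually appears.
\item If an inner cell is marked, and a cell of the next row satisfies $\pp{same}$, then the symbol of the latter is the value of $f$ on the marked symbol, its two neighbors, and the two bits between these rows.
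\end{enumerate}
Apart from the occurrences of $\pp{succ}$ and $\pp{same}$, these conditions involve only an $m$-bit counter, the input word, and nearest occurrences of given kinds of letters. They are expressed by linear-time formulae with past of polynomial size.

A winning strategy for the existential player gives a protocol that writes out the computation, and this protocol realizes the specification. Conversely, suppose that some protocol realizes it. A run without probe or mark remains a run when any one cell is marked, since the observations do not change. By conditions 1--4, every such run is therefore an accepting computation. The environment chooses the universal bits freely, so the protocol gives a winning strategy for the existential player.
\eprf

\subsection{The Limits of Admissibility}\label{sec:limits}

The condition {\sf Pos} cannot be dropped from Theorem~\ref{thm:main}. The undecidability result of \cite{MW05} concerns hierarchical environments and formulae without fixed points, and such formulae satisfy {\sf Rec}. (A restriction to deterministic protocols can be expressed in the specification, as noted in \cite{MV}.) We show that {\sf Rec} cannot be dropped either. Thus the decidability result of \cite{MW05} for positive knowledge does not extend to our whole language.

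\begin{theorem}\label{thm:undec}
Realizability is undecidable for hierarchical environments with two agents and specifications that satisfy {\sf Pos}. This holds even if agent $2$ is not active and the only knowledge operator is $K_2$.
\end{theorem}

\prf
Let $M$ be a deterministic Turing machine, started on a blank one-way infinite tape, that never moves off the left end. Let $\Delta$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. Let $f:\Delta^3\rightarrow\Delta$ give each symbol of the next configuration from the three symbols around it. We put $f(x,\#,z)=\#$, so that a head moving onto $\#$ disappears. Write $\sqcup$ for the blank and $y_0$ for the initial state paired with a blank. For $c\geq3$, let $w^c=w_1w_2\ldots$ be the infinite word that begins with $\#\,y_0\sqcup^{c-2}\#$ and satisfies
\[ w_{i+c+1}=f(w_i,w_{i+1},w_{i+2})\qquad(i\geq1). \]
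This word lists the computation of $M$ on $c-1$ tape cells. So $M$ halts iff some $w^c$ contains a halting state.

The environment has a \emph{trunk} state for each letter of $\Delta$, and two \emph{branch} states, one of which satisfies $\pp{flag}$. The initial state is the trunk state $\#$. From a trunk state the environment chooses the kind of the next state. From a branch state the next state is a branch state. An action of agent $1$ consists of a letter and a flag value, and determines the next state of the chosen kind. Agent $1$ observes the state. Agent $2$ has one action and a constant observation. We use the synchronous semantics.

The first conjunct of the specification is a CTL$^*$ formula. It says that no nonempty history has two children of the same kind, and that each run that leaves the trunk contains exactly one flag. If it holds, there is exactly one history $(i,j)$ that consists of $i\geq1$ trunk states followed by $j\geq0$ branch states. We have $(i,j)\sim_2(i',j')$ iff $i+j=i'+j'$. Identify $i$ with $(i,0)$, and let $w_i$ be its last letter. Put $g(i)=i+j$, where $(i,j)$ is the flagged history of the $i$th branch. Every word with $w_1=\#$, together with every function with $g(i)>i$, arises in this way from some protocol.

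Define
\begin{align*}
[+]\vp&=\forall\nxt(\pp{trunk}\rightarrow\vp),\qquad [-]\vp=\neg\prv\neg\vp,\qquad
[\leq]\vp=\nu Y.(\vp\wedge[-]Y),\\
[g]\vp&=\forall\nxt\bigl(\neg\pp{trunk}\rightarrow\Box(\pp{flag}\rightarrow K_2(\pp{trunk}\rightarrow\vp))\bigr),\\
[g^{-1}]\vp&=K_2\bigl(\pp{flag}\rightarrow(\neg\pp{trunk}\since(\pp{trunk}\wedge\vp))\bigr).
\end{align*}
At $i$, these say respectively that $\vp$ holds at $i+1$, at $i-1$ if $i>1$, at all $i'\leq i$, at $g(i)$, and at all $i'$ with $g(i')=i$. The second conjunct requires the two formulae
\[ \mu X.\,[g][\leq][g^{-1}][-]X\qquad\mbox{and}\qquad\mu X.\,[+][g][-][-][\leq][g^{-1}]X \]
to hold everywhere on the trunk. It says that neither of the relations
\[ R_1=\{(i,i') : g(i'+1)\leq g(i)\},\qquad R_2=\{(i,i') : g(i')\leq g(i+1)-2\} \]
has an infinite path. If so, both are irreflexive, which gives $g(i)<g(i+1)<g(i)+2$. Hence $g(i)=i+c$ for some constant $c$. Conversely, for such a function both relations imply $i'<i$, so the second conjunct holds.

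There are three more conjuncts. One is $[g]\pp{init}$, where
\[ \pp{init}=\#\wedge\prv\bigl(\sqcup\wedge(\sqcup\since(y_0\wedge\prv(\#\wedge\neg\prv{\bf true})))\bigr). \]
It says that $c\geq 3$ and that $w_1\ldots w_{c+1}=\#\,y_0\sqcup^{c-2}\#$. The next requires
\[ (x\wedge[+]y\wedge[+][+]z)\rightarrow[g][+]f(x,y,z) \]
everywhere on the trunk, for all $x,y,z\in\Delta$. With the preceding conjuncts, this says that the trunk spells $w^c$. The last says that a halting state occurs on some run. All occurrences of $K_2$ are positive, and the conjunction is realizable iff $M$ halts.
\eprf

\subsection{Knowledge-Based Programs}\label{sec:kbp}

A knowledge-based program \cite{FHMV} for one agent guards each action $a$ by a test $\vp_a$ on the agent's knowledge. A protocol implements the program if, at each of its nonempty histories, it permits exactly the actions whose tests hold. Suppose that the proposition $\pp{did}(a)$ records that $a$ was the last action. As observed in \cite{MV}, the implementations are then the protocols that realize
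\[ \forall\Box\textstyle\bigwedge_a\bigl(\vp_a\leftrightarrow\exists\nxt\pp{did}(a)\bigr). \]
By Corollary~\ref{cor:single}, the tests may now be Boolean combinations of arbitrary closed formulae $K_1\vp$ of the language of Section~\ref{sec:defs}. Under either form of perfect recall, one can decide in doubly exponential time whether such a program has an implementation, and construct a finite-state implementation if it does.

\section{Conclusion}\label{sec:concl}

For one agent with perfect recall, fixed points and a previous-time operator on state formulae can be added to knowledge-based specifications without changing the complexity class of synthesis. The bound rests on the fact that the reduction to local states is exponential only in the numbers of return states and priorities. Theorem~\ref{thm:linear} shows that past operators on path formulae do cost a further exponential.

Two questions remain about several agents. Our proof of Theorem~\ref{thm:undec} depends on recursions that move in both directions of time. We do not know whether {\sf Rec} can be dropped for specifications without past operators. We also do not know whether the results extend to systems that combine a hierarchy with the private local states of broadcast environments.

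\end{document}
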